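# A Lai–Wei Theorem for Online Learning of a Mixture of Multiple Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed linear regression (MLR) describes data produced by several linear sub-models with hidden labels. With one sub-model, least squares is consistent under arbitrary feedback once the smallest eigenvalue of the Gram matrix outgrows the logarithm of the largest. With two, even persistent excitation does not ensure identifiability. This paper shows that the least-squares theory returns when one coordinate of the regressor carries fresh noise and has distinct coefficients in the sub-models. The latest output of a generic switched ARX system with delayed input is such a coordinate.

We construct a globally convergent online algorithm with a state of fixed dimension. It allows any number of sub-models, dependent labels, and noise of unknown law. If the label probabilities are bounded below, its error satisfies $\tilde\beta_n^\top W_n\tilde\beta_n=O(\log n)$ almost surely, where $W_n$ is the $d\times d$ Gram matrix of the normalized regressors. For bounded regressors, this gives exactly the condition and the rate of Lai and Wei. We also find the exact threshold for rare sub-models: excitation at frequency $\gamma_k$ permits consistent estimation if and only if $\sum_k\gamma_k^2=\infty$. Finally, online clustering asymptotically agrees with clustering by the true parameters, even when these are not identifiable.

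## 1. Introduction

Estimating a regression from data generated under feedback is a basic task in identification and adaptive control. For a single linear model, the theory rests on the inequality of Lai and Wei (1982) for the least-squares (LS) error:

$$\tilde\beta_n^\top\Big(\sum_{k\le n}\phi_k\phi_k^\top\Big)\tilde\beta_n=O(\log\lambda_{\max}(n)),\quad\text{a.s.}\tag{1}$$

Here and below, $\lambda_{\max}(n)$ and $\lambda_{\min}(n)$ are the extreme eigenvalues of the matrix in (1). The inequality gives consistency when $\log\lambda_{\max}(n)=o(\lambda_{\min}(n))$, a condition that cannot be weakened for LS. Estimates of this kind also control prediction errors when excitation fails, which is why they underlie the theory of self-tuning regulators (Guo, 1995).

In mixed linear regression (MLR; Quandt, 1972), each observation comes from one of $m$ linear sub-models and its label is hidden. We ask whether (1) survives the loss of the labels.

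**Related Works.** For i.i.d. Gaussian regressors, the EM algorithm converges locally (Kwon & Caramanis, 2020), and the joint law can be learned offline in polynomial time (Cao et al., 2027). Chaganty and Liang (2013) regress powers of the output on tensor powers of a general i.i.d. regressor. Identifiability under an unknown noise law is studied by Hunter and Young (2012) and Kitamura and Laage (2018).

Our starting point is Liu et al. (2024), who analyze online EM for arbitrary $m$. They assume Gaussian noise, i.i.d. labels, and asymptotically stationary, ergodic, elliptical regressors. They prove local convergence, with squared error $O(n^{-1/2+\eta})$ at high signal-to-noise ratio, and leave global convergence and non-stationary data open.

For two sub-models and ergodic data, global convergence is proved by Liu et al. (2023). Liu et al. (2025) remove stationarity for the symmetric model $\beta_1^*=-\beta_2^*$ with unequal weights. For bounded regressors their squared error is $O(n^{2/3+\varepsilon}/\lambda_{\min}(n))$.

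In hybrid system identification, Vidal et al. (2003) eliminate the labels by multiplying the sub-model equations into one *decoupling polynomial*, and recover the parameters by differentiating it. For noiseless data, Vidal (2008) gives a recursive version and Mu et al. (2022) study the required excitation. Bias corrections for noise of known parametric form appear in Usevich and Markovsky (2016) and Hojjatinia et al. (2018).

**Limitations of Existing Work.** Two gaps separate these results from (1).

Firstly, the global methods for general $m$ and non-Gaussian regressors need excitation of the *monomials* of the regressor. This can fail in a closed loop with diminishing probing, even when the Lai–Wei condition holds (Section 5). The obstacle is real, since a full-rank design need not identify a mixture (Hennig, 2000).

Secondly, the online results for noisy data use Gaussian noise and constant mixing weights. They do not say how rarely a sub-model may appear and still be learned.

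**Challenges and Contributions.** We estimate the decoupling polynomial by instrumental variables without trying to identify all its coefficients. Fresh noise in one coordinate implies that a polynomial which is small on the data also has small derivatives in that coordinate. Repeated differentiation therefore turns a bound on a high-degree residual into a bound on a *linear* form, and this form encodes the parameter error. A separate algebraic construction determines the noise moments whatever the labels do.

Three ingredients are borrowed. The decoupling polynomial and its bias correction come from the works above. Our criterion is a generalized method of moments (Hansen, 1982). Labelling components by one coordinate was used for normal mixtures by Lindsay and Basak (1993). The new results are these:

- We prove the analogue of (1) for any number of sub-models, with no initialization region, stationarity, signal-to-noise condition, or knowledge of the noise law (Theorem 3.1).
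- We give a necessary and sufficient condition on how often a hidden sub-model must be excited (Theorem 3.5).
- We bound the accumulated normalized prediction error by $O(\log^2 n)$ and obtain the clustering performance of the true parameters, with no condition on $\lambda_{\min}(n)$ (Theorem 3.7).

Section 2 sets up the problem and the algorithm, and Section 3 states the results. Section 4 proves them from lemmas established in Appendix A. Section 5 works out a closed-loop example, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Basic Notations

Write $[m]=\{1,\dots,m\}$ and $\langle\phi\rangle=(1+\|\phi\|^2)^{1/2}$. For a polynomial $F$, $\|F\|$ is the Euclidean norm of its coefficients, $\deg F$ is its total degree, and $\deg_yF$ is its degree in $y$. For $h(t)=\sum_rh_rt^r$, put $h(\partial_y)=\sum_rh_r\partial_y^r$. Throughout,

$$N=2m^2+m,\qquad L=2mN.$$

Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They may depend on the system and the sample path, but never on time.

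### 2.2. Problem Statement

Consider

$$y_{k+1}=\beta_{z_k}^{*\top}\phi_k+w_{k+1},\qquad k\ge1,\tag{2}$$

where $\phi_k\in\mathbb R^d$ and $y_{k+1}\in\mathbb R$ are observed and $z_k\in[m]$ is hidden. Separate the first coordinate from the others:

$$\phi_k=(\xi_k,\psi_k)\in\mathbb R\times\mathbb R^{d-1},\qquad\beta_i^*=(a_i^*,b_i^*).$$

An intercept may be included in $\psi_k$.

Let $\mathcal G_1\subset\mathcal F_1\subset\mathcal G_2\subset\mathcal F_2\subset\cdots$ be $\sigma$-algebras. We require $\psi_k$ to be $\mathcal G_k$-measurable, $(\xi_k,z_k)$ to be $\mathcal F_k$-measurable, and $w_{k+1}$ to be $\mathcal F_{k+1}$-measurable. Set

$$p_{k,i}=\mathbb P(z_k=i\mid\mathcal G_k),\qquad\omega_k=\langle\phi_k\rangle^{-(4m-2)},\qquad W_n=\sum_{k\le n}\omega_k\phi_k\phi_k^\top.$$

The task is to estimate the $\beta_i^*$ online, knowing only $m$.

### 2.3. Assumptions

**Assumption 2.1.** The first coefficients are distinct. We number the sub-models so that $a_1^*<\dots<a_m^*$.

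*Remark 2.2.* This generic condition cannot simply be dropped. Take $m=2$, $a_1^*=a_2^*$, fair i.i.d. labels, and $\psi_k$ alternating between $(1,0)$ and $(0,1)$. The choices $\{(0,0),(1,1)\}$ and $\{(1,0),(0,1)\}$ for $\{b_1^*,b_2^*\}$ generate the same law, although $\psi_k$ is persistently exciting. This is the phenomenon described by Hennig (2000).

**Assumption 2.3.** There are unknown constants $\mu_2,\dots,\mu_N,C_0$ such that, with $\mu_1=0$,

$$\mathbb E[w_{k+1}^r\mid\mathcal F_k]=\mu_r\quad(1\le r\le N),\qquad\mathbb E[w_{k+1}^{2L}\mid\mathcal F_k]\le C_0.$$

**Assumption 2.4.** We have $\xi_k=\bar\xi_k+v_k$, where $\bar\xi_k$ is $\mathcal G_k$-measurable, $\mathbb E[v_k^{2L}\mid\mathcal G_k]\le C_0$, and

$$\sup_x\mathbb P(|v_k-x|\le\delta\mid\mathcal G_k)\le\varrho(\delta)\tag{3}$$

for a deterministic function $\varrho$ with $\varrho(\delta)\to0$ as $\delta\to0$.

**Assumption 2.5.** $\liminf_n n^{-1}\sum_{k\le n}\langle\phi_k\rangle^{-1}>0$ a.s.

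*Remark 2.6.* Assumption 2.5 says that a positive fraction of the regressors stay in some ball. By Jensen's inequality, it extends to every negative integer power of $\langle\phi_k\rangle$. No excitation is assumed of $\psi_k$. Here are two sources of the fresh noise $v_k$.

**Example 1:** In a switched ARX system, let $\xi_k=y_k$, and let $\psi_k$ consist of outputs and inputs up to time $k-1$. Suppose the noise is i.i.d., centered and atomless with $2L$ moments, and $w_k$ is independent of $\mathcal F_{k-1}$. Then Assumptions 2.3 and 2.4 hold with $\mathcal G_k=\mathcal F_{k-1}$ and $v_k=w_k$, for every feedback law.

**Example 2:** Let $\xi_k$ be the current input, formed from arbitrary causal feedback plus an independent i.i.d. dither that is bounded and atomless. Then $v_k$ is the dither, and no input delay is needed.

### 2.4. Online Decoupling Algorithm

Put $x_k=\beta_{z_k}^{*\top}\phi_k$. The polynomial

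$$P^*(\phi,y)=\prod_{i=1}^m(y-\beta_i^{*\top}\phi)$$

vanishes at $(\phi_k,x_k)$ for every value of the label. A *candidate* is a triple $\theta=(a,P^\circ,h)$ in which

- $a=(a_1,\dots,a_m)$ satisfies $a_1<\dots<a_m$;
- $P^\circ$ is a homogeneous polynomial of degree $m$ in $(\xi,\psi,y)$ that vanishes at $\psi=0$;
- $h(t)=1+h_2t^2+\dots+h_Nt^N$.

Its decoupling polynomial is $P=\prod_j(y-a_j\xi)+P^\circ$. This is monic in $y$, but it need not factor into linear forms.

Let $M(t)=1+\sum_{r=2}^N\mu_rt^r/r!$, and let $g=\sum_{r=2}^Ng_rt^r$ be the truncation of $Mh-1$ at degree $N$. By Taylor's formula, every polynomial $Q$ with $\deg_yQ\le N$ satisfies

$$\mathbb E\big[(h(\partial_y)Q)(\phi_k,y_{k+1})\mid\mathcal F_k\big]=\big(Q+g(\partial_y)Q\big)(\phi_k,x_k).\tag{4}$$

The true candidate $\theta^*$ has $P=P^*$ and $h=h^*$, where $h^*$ is the Taylor polynomial of $1/M$ of degree $N$. For this candidate $g=0$, so (4) vanishes when $Q=y^jP^*$.

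Normalize the data by $\hat\phi_k=(1,\phi_k)/\langle\phi_k\rangle$ and $\hat y_{k+1}=y_{k+1}/\langle\phi_k\rangle$. Let $\zeta_k$ list the monomials of degree at most $L$ in $\hat\phi_k$. Let $\chi_{k+1}$ list those of degree at most $N$ in $(\hat\phi_k,\hat y_{k+1})$.

For $0\le j\le N-m$, homogenize $h(\partial_y)(y^jP)$ to degree $j+m$ and call its coefficient vector $\mathbf c_j(\theta)$. Then

$$\mathbf c_j(\theta)^\top\chi_{k+1}=\langle\phi_k\rangle^{-(j+m)}\big(h(\partial_y)(y^jP)\big)(\phi_k,y_{k+1}).$$

For a non-increasing deterministic sequence $\gamma_k\in(0,1]$, write

$$\Gamma_n=\sum_{k\le n}\gamma_k,\qquad s_n=\sum_{k\le n}\gamma_k^2,\qquad\ell_n=\log(e+s_n).$$

**Algorithm 1** Online Decoupling Algorithm

1. Choose gains with $s_n\to\infty$. The default is $\gamma_k\equiv1$. Set $R_0=I$ and $S_0=0$.
2. On receiving $(\phi_n,y_{n+1})$, update
$$R_n=R_{n-1}+\gamma_n^2\zeta_n\zeta_n^\top,\qquad S_n=S_{n-1}+\gamma_n\zeta_n\chi_{n+1}^\top.$$
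3. Take a candidate $\theta_n=(a_n,P_n^\circ,h_n)$ that minimizes
$$J_n(\theta)=\frac1{\ell_n}\sum_{j=0}^{N-m}\|R_n^{-1/2}S_n\mathbf c_j(\theta)\|^2+\|\theta\|^2+\sum_{j<m}(a_{j+1}-a_j)^{-2}.$$
4. With $P_n$ the decoupling polynomial of $\theta_n$, output $\beta_{n,j}=(a_{n,j},b_{n,j})$, where
$$b_{n,j}=-\frac{\nabla_\psi P_n(1,0,a_{n,j})}{\partial_yP_n(1,0,a_{n,j})},\qquad j\in[m].$$

*Remark 2.7.* The penalty has compact sublevel sets, so a minimizer exists. The proofs use only $J_n(\theta_n)=O(1)$, so minimization up to an additive constant suffices.

For fixed $(a,h)$, the criterion is a strictly convex quadratic in $P^\circ$. Eliminating $P^\circ$ leaves a rational function of $m+N-1$ variables. For fixed $m$, real algebraic methods minimize it with a number of arithmetic operations polynomial in $d$ and independent of $n$ (Basu et al., 2006, Chapter 14). The dependence on $m$ is heavy: the state has $(d+1)^{O(m^3)}$ entries.

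## 3. Main Results

We treat frequent sub-models first, then rare ones, and then clustering. Write $\tilde\beta_{n,i}=\beta_{n,i}-\beta_i^*$.

### 3.1. Convergence of Algorithm 1

**Theorem 3.1.** *Let Assumptions 2.1 and 2.3–2.5 hold, and suppose $p_{k,i}\ge p_0$ for all $k,i$ and some constant $p_0>0$. With $\gamma_k\equiv1$, almost surely, for every $i\in[m]$,*

$$\tilde\beta_{n,i}^\top W_n\tilde\beta_{n,i}=O(\log n)\tag{5}$$

*and*

$$|a_{n,i}-a_i^*|^2+\|h_n-h^*\|^2=O(\log n/n).\tag{6}$$

*In particular, if the regressors are bounded, then*

$$\|\tilde\beta_{n,i}\|^2=O\Big(\frac{\log\lambda_{\max}(n)}{\lambda_{\min}(n)}\Big),\quad\text{a.s.}\tag{7}$$

The labels may depend on the whole past and on the current regressor. When they do have fixed mixing weights, these can be read from $S_n$. Put

$$\hat\Pi_i(\phi,y)=\prod_{j\ne i}(y-\beta_{n,j}^\top\phi),\qquad\hat\Lambda_i(\phi)=\hat\Pi_i(\phi,\beta_{n,i}^\top\phi),$$

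$$\pi_{n,i}=\frac{\sum_{k\le n}\langle\phi_k\rangle^{4-4m}\hat\Lambda_i(\phi_k)\,(h_n(\partial_y)\hat\Pi_i)(\phi_k,y_{k+1})}{\sum_{k\le n}\langle\phi_k\rangle^{4-4m}\hat\Lambda_i(\phi_k)^2}.$$

**Corollary 3.2.** *In Theorem 3.1, suppose that $z_k$ is independent of $\mathcal G_k\vee\sigma(\xi_k)$ and has law $\pi^*$. Then $|\pi_{n,i}-\pi_i^*|^2=O(\log n/n)$ a.s.*

*Remark 3.3.* The conclusions (5) and (6) also hold in the setting of Liu et al. (2024). Distinct parameters satisfy Assumption 2.1 after almost every rotation of the coordinates. Assumption 2.4 and the bound on $p_{k,i}$ enter the proof only through inequality (10) below, with $\varpi_k\equiv1$. That inequality is immediate when $(z_k,\phi_k)$ is ergodic with positive weights and a limiting regressor density, because the sum on its right, divided by $n$, tends to a positive definite form. We thus obtain global convergence in their setting, with squared error $O(\log n/n)$ at every signal-to-noise ratio.

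*Remark 3.4.* If the noise moments are known, Theorem 3.1 needs no nonconvex search. Fix $h=h^*$, let $P$ range over all homogeneous polynomials of degree $m$ that are monic in $y$, and use the penalty $\|P\|^2$. Step 3 is then a ridge regression. The proof up to (14) applies with $g_n=0$ and gives $P_n(1,0,a_i^*)\to0$ for every $i$. The roots of $P_n(1,0,\cdot)$ are therefore eventually real and uniformly separated. Taking them as $a_n$, the rest of the proof is unchanged.

### 3.2. The Exact Threshold for Rare Sub-models

For a constant $p_0\in(0,1]$, define

$$W_{n,i}=\sum_{k\le n}\mathbb I\{p_{k,i}\ge p_0\}\,\omega_k\phi_k\phi_k^\top.$$

If the switching signal is arbitrary but $\mathcal G_k$-measurable, this is the normalized Gram matrix of the data generated by sub-model $i$.

For a non-increasing sequence $\gamma_k\in(0,1]$, let $\mathcal C(\gamma)$ be the class of systems that satisfy Assumptions 2.1 and 2.3–2.5 and, for some $p_0$,

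$$\liminf_{n\to\infty}\frac{\lambda_{\min}(W_{n,i})}{\Gamma_n}>0\quad\text{a.s.},\qquad i\in[m].$$

**Theorem 3.5.** *Let $m\ge2$. An estimator that is strongly consistent throughout $\mathcal C(\gamma)$ exists if and only if $\sum_k\gamma_k^2=\infty$. More precisely:*

*(i) If the series diverges, Algorithm 1 with gains $\gamma_k$ gives $\|\tilde\beta_{n,i}\|^2=O(\sqrt{\ell_n/s_n})$ a.s. If Step 3 is restricted to products $P=\prod_j(y-\beta_j^\top\phi)$, this improves to $O(\ell_n/s_n)$.*

*(ii) If the series converges, no estimator is consistent on $\mathcal C(\gamma)$, even in probability. This remains true for offline estimators, bounded i.i.d. regressors, independent labels, and known Gaussian noise.*

*Remark 3.6.* Excitation of order $\sqrt{n/\log n}$ for each sub-model is thus enough, while order $\sqrt n/(\log n)^{1/2+\varepsilon}$ is not. The square-root scale is familiar from the detection of sparse mixtures (Cai et al., 2011). Knowledge of $\gamma$ matters only near this boundary. With the default gains, (15) and (16) below give, for each sub-model separately,

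$$\min_j\|\beta_{n,j}-\beta_i^*\|^2=O\Big(\frac{\sqrt{n\log n}}{\lambda_{\min}(W_{n,i})}\Big).$$

### 3.3. Clustering Performance of Algorithm 1

Set $\beta_{0,i}=0$. Define the online label and the label assigned by the true parameters as

$$\mathcal I_k=\arg\min_i|y_{k+1}-\beta_{k-1,i}^\top\phi_k|,\qquad\mathcal I_k^*=\arg\min_i|y_{k+1}-\beta_i^{*\top}\phi_k|.$$

**Theorem 3.7.** *Under the conditions of Theorem 3.1,*

$$\sum_{k\le n}\omega_k(\tilde\beta_{k-1,i}^\top\phi_k)^2=O(\log^2n),\quad\text{a.s.}\tag{8}$$

*Suppose also that $w_{k+1}$ satisfies (3) conditionally on $\mathcal F_k$, and that*

$$\lim_{T\to\infty}\limsup_n\frac1n\sum_{k\le n}\|\phi_k\|^2\,\mathbb I\{\|\phi_k\|>T\}=0,\quad\text{a.s.}$$

*Then, almost surely, $n^{-1}\sum_{k\le n}\mathbb I\{\mathcal I_k\ne\mathcal I_k^*\}\to0$ and*

$$\frac1n\sum_{k\le n}\Big|(y_{k+1}-\beta_{k-1,\mathcal I_k}^\top\phi_k)^2-(y_{k+1}-\beta_{\mathcal I_k^*}^{*\top}\phi_k)^2\Big|\to0.$$

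## 4. Proof of Main Results

### 4.1. Proof of Theorem 3.1

We use the following martingale estimate. The identity matrix in it is obtained by prepending coordinate vectors with zero noise.

**Proposition 4.1** (Lai & Wei, 1982, Lemma 1). *Let $X_k$ be $\mathcal F_k$-measurable vectors. Let $\{\eta_k,\mathcal F_k\}$ be a martingale difference sequence with $\sup_k\mathbb E[|\eta_{k+1}|^\alpha\mid\mathcal F_k]<\infty$ a.s. for some $\alpha>2$. With $A_n=I+\sum_{k\le n}X_kX_k^\top$,*

$$\Big\|A_n^{-1/2}\sum_{k\le n}X_k\eta_{k+1}\Big\|^2=O\big(1+\log\lambda_{\max}(A_n)\big),\quad\text{a.s.}$$

The next five lemmas are proved in Appendix A. They hold under Assumptions 2.1 and 2.3–2.5, for all admissible gains and with no condition on the labels. Let $g_n$ be the polynomial $g$ associated with $h_n$.

**Lemma 4.2.** *Almost surely, the sequence $\theta_n$ stays in a compact set of candidates, and there is $C$ with the following property. For all $n$, all integers $m\le q\le L$, and all polynomials $U=\sum_ju_j(\phi)y^j$ with $\deg U\le q-m$ and $\deg_yU\le N-m$,*

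$$\Big|\sum_{k\le n}\gamma_k\frac{\big(UP_n+g_n(\partial_y)(UP_n)\big)(\phi_k,x_k)}{\langle\phi_k\rangle^q}\Big|\le C\sqrt{\ell_n}\Big(\|U\|^2+\sum_{k\le n}\gamma_k^2\sum_j\frac{u_j(\phi_k)^2}{\langle\phi_k\rangle^{2(q-m-j)}}\Big)^{1/2}.\tag{9}$$

*In particular, the left side is at most $C\|U\|\sqrt{s_n\ell_n}$.*

The second lemma is where the fresh noise is used.

**Lemma 4.3.** *Let $\mathcal A_k\in\mathcal F_k$, $p_0>0$, and $\varpi_k=\mathbb I\{\mathbb P(\mathcal A_k\mid\mathcal G_k)\ge p_0\}$. Almost surely there is $C$ such that, for all $n$, all integers $0\le\nu\le q\le L/2$, and all polynomials $F(\phi)$ of degree at most $q$,*

$$\sum_{k\le n}\varpi_k\frac{(\partial_\xi^\nu F)(\phi_k)^2}{\langle\phi_k\rangle^{2q}}\le C\sum_{k\le n}\mathbb I_{\mathcal A_k}\frac{F(\phi_k)^2}{\langle\phi_k\rangle^{2q}}+C\|F\|^2\log(n+1).\tag{10}$$

Both inequalities are uniform over polynomials, so $U$ and $F$ may depend on the data. The third lemma shows that a wrong noise model leaves a bias that no switching rule can cancel.

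**Lemma 4.4.** *Let $P$ be the decoupling polynomial of a candidate, and let $g=\sum_{r=2}^Ng_rt^r\ne0$. There are polynomials $V(\phi,y)$ and $H(\phi)$ such that*

$$\big(g(\partial_y)(VP^*P)\big)(\phi,\beta_i^{*\top}\phi)=H(\phi)^2\qquad\text{for all }i\in[m].$$

*They satisfy $\deg V\le L-2m$ and $\deg_yV\le N-2m$. Moreover, $\nu=\deg H\le L/2$ and $\partial_\xi^\nu H=\nu!$.*

**Lemma 4.5.** *Almost surely, $\|g_n\|+\|h_n-h^*\|=O(\sqrt{s_n\ell_n}/\Gamma_n)$.*

Now fix $i$ and $n$, and define

$$\Pi_i(\phi,y)=\prod_{j\ne i}(y-\beta_j^{*\top}\phi),\qquad\Delta(\phi)=(\Pi_iP_n)(\phi,\beta_i^{*\top}\phi),\qquad D_k=\frac{\Delta(\phi_k)}{\langle\phi_k\rangle^{2m-1}}.$$

The polynomial $\Delta$ is homogeneous of degree $2m-1$, and $\|\Delta\|\le C$. Put $\alpha_0=\Delta(1,0)$, $\alpha_1=\nabla_\psi\Delta(1,0)$ and $\alpha=(\alpha_0,\alpha_1)$. Then

$$\partial_\xi^{2m-1}\Delta=(2m-1)!\,\alpha_0,\qquad\partial_\xi^{2m-2}\Delta=(2m-2)!\,\big[(2m-1)\alpha_0\xi+\alpha_1^\top\psi\big].\tag{11}$$

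**Lemma 4.6.** *Let $j=j_n(i)$ minimize $|a_{n,j}-a_i^*|$. There is a scalar $\rho$ with $|\rho|\le C$ such that*

$$|a_{n,j}-a_i^*|+\|b_{n,j}-b_i^*-\rho\alpha_1\|\le C|\alpha_0|.\tag{12}$$

***Proof of Theorem 3.1.***

**Step 1: Isolating one sub-model.** Apply (9) with $U=\Delta\Pi_i$ and $q=4m-2$. Since $\Pi_i$ vanishes on the other sub-models,

$$(UP_n)(\phi_k,x_k)=\mathbb I\{z_k=i\}\,\Delta(\phi_k)^2.$$

The remaining term on the left of (9) is at most $C\|g_n\||\Delta(\phi_k)|\langle\phi_k\rangle^{2m-1}$ in absolute value before normalization. Also, $|u_j(\phi)|\le C|\Delta(\phi)|\langle\phi\rangle^{m-1-j}$. Hence, for any admissible gains and any labels,

$$\sum_{k\le n}\gamma_k\mathbb I\{z_k=i\}D_k^2\le C\sqrt{\ell_n}\Big(\|\Delta\|^2+\sum_{k\le n}\gamma_k^2D_k^2\Big)^{1/2}+C\|g_n\|\sum_{k\le n}\gamma_k|D_k|.\tag{13}$$

**Step 2: Bounding the residual.** Take $\gamma_k\equiv1$ and put $T_n=\sum_{k\le n}D_k^2$. By Lemma 4.5 and the Cauchy–Schwarz inequality, the last term of (13) is at most $C\sqrt{T_n\log n}$.

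Use Lemma 4.3 with $\mathcal A_k=\{z_k=i\}$, $F=\Delta$, $q=2m-1$ and $\nu=0$. Here $\varpi_k\equiv1$, so (13) gives

$$T_n\le C\sqrt{(1+T_n)\log n}+C\log n.$$

Therefore $T_n=O(\log n)$.

**Step 3: Differentiating.** Use Lemma 4.3 again with $\nu=2m-1$ and $\nu=2m-2$. Assumption 2.5 gives $\sum_{k\le n}\omega_k\ge cn$. By (11),

$$\alpha_0^2=O\Big(\frac{\log n}n\Big),\qquad\sum_{k\le n}\omega_k\big[(2m-1)\alpha_0\xi_k+\alpha_1^\top\psi_k\big]^2=O(\log n).\tag{14}$$

By (12), every $a_i^*$ is approached by some $a_{n,j}$. Both lists are increasing and have $m$ entries, so $j_n(i)=i$ for all large $n$. Together with Lemma 4.5, this proves (6).

Next, (12) shows that $\tilde\beta_{n,i}^\top\phi_k$ equals $\rho$ times the bracket in (14), up to an error of at most $C|\alpha_0|\|\phi_k\|$. Since $\omega_k\|\phi_k\|^2\le1$,

$$\tilde\beta_{n,i}^\top W_n\tilde\beta_{n,i}\le C\log n+Cn\alpha_0^2=O(\log n).$$

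This is (5). For bounded regressors, $\omega_k$ is bounded below. Lemma 4.3 with $F=\xi$ and $q=\nu=1$ also gives $\lambda_{\max}(n)\ge cn$ for large $n$. Hence (7) follows. □

***Proof of Corollary 3.2.*** Let $\Lambda_i(\phi)=\Pi_i(\phi,\beta_i^{*\top}\phi)$ and $E_k=\langle\phi_k\rangle^{4-4m}\Lambda_i(\phi_k)^2$. The numerator of $\pi_{n,i}$ is a linear function of $\sum_{k\le n}\chi_{k+1}$ with bounded coefficients. Each of the following replacements changes it by $O(\sqrt{n\log n})$:

- Replace $\chi_{k+1}$ by its conditional mean, using (18) in Appendix A.
- Replace $g_n$ by zero in (4), using Lemma 4.5.
- Replace each $\beta_{n,j}$ by $\beta_j^*$. The change is at most $C\sum_k\omega_k^{1/2}\max_j|\tilde\beta_{n,j}^\top\phi_k|$, which (5) controls.

What remains is $\sum_k\mathbb I\{z_k=i\}E_k$. The $E_k$ are bounded, so Azuma's inequality and the Borel–Cantelli lemma show that this equals $\pi_i^*\sum_kE_k+O(\sqrt{n\log n})$.

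Likewise, the denominator is $\sum_kE_k+O(\sqrt{n\log n})$. Finally, $\sum_kE_k\ge cn$ for large $n$, by Lemma 4.3 with $F=\Lambda_i$, $q=2m-2$ and $\nu=m-1$. □

### 4.2. Proof of Theorem 3.5

We use summation by parts in the following form: if all partial sums of a real sequence $(f_k)_{k\le n}$ are nonnegative, then $\sum_{k\le n}\gamma_kf_k\ge0$.

**Step 1: Sufficiency.** Since $|D_k|\le C\|\Delta\|$, inequality (13) and Lemma 4.5 give

$$\sum_{k\le n}\gamma_k\mathbb I\{z_k=i\}D_k^2\le C\|\Delta\|\sqrt{s_n\ell_n}.\tag{15}$$

Keep this $\Delta$ fixed and apply Lemma 4.3 at every time $t\le n$, with $\mathcal A_k=\{z_k=i\}$ and $\nu=2m-2$. By (11),

$$\lambda_{\min}(W_{t,i})\|\alpha\|^2\le C\sum_{k\le t}\mathbb I\{z_k=i\}D_k^2+C\|\Delta\|^2\log(t+1).\tag{16}$$

We have $\lambda_{\min}(W_{t,i})\ge c\Gamma_t-C$, $\|\alpha\|\le\|\Delta\|$, and $\log(t+1)\le\sum_{k\le t}1/k$. Thus, for a suitable $C$, the sequence

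$$f_k=C\,\mathbb I\{z_k=i\}D_k^2+C\|\Delta\|^2/k-\gamma_k\|\alpha\|^2$$

has nonnegative partial sums. Sum by parts, and use (15), $\|\Delta\|\le C$ and $\sum_{k\le n}\gamma_k/k\le2\sqrt{s_n}$. This gives $s_n\|\alpha\|^2\le C\|\Delta\|\sqrt{s_n\ell_n}$. By (12), with $j=j_n(i)$,

$$\|\beta_{n,j}-\beta_i^*\|^2\le C\|\Delta\|\sqrt{\ell_n/s_n}.\tag{17}$$

The right side tends to zero. As before, $j_n(i)=i$ eventually, and the first rate follows.

If the search is restricted to products, $\theta^*$ is still feasible, so all the lemmas remain valid. Step 4 of the algorithm then returns the factors of $P_n$. Hence $\Delta$ has the factor $(\beta_i^*-\beta_{n,j})^\top\phi$, and $\|\Delta\|\le C\|\beta_{n,j}-\beta_i^*\|$. Substitution in (17) gives the second rate.

**Step 2: Necessity.** Suppose $\sum\gamma_k^2<\infty$. Replacing $\gamma_k$ by $\max(\gamma_k,1/k)$ preserves this property and shrinks the class. We may therefore assume $\Gamma_n\to\infty$.

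Let $\phi_k$ be uniform on $[-1,1]^d$ and $w_{k+1}$ standard normal. Let $\mathbb P(z_k=m)=\gamma_k/2$, with the other labels equally likely. Take all these variables independent. Use the natural filtration $\mathcal F_k$, and put $\mathcal G_k=\mathcal F_{k-1}\vee\sigma(\psi_k,z_k)$.

Let $\Sigma=\mathbb E[\omega_1\phi_1\phi_1^\top]>0$. The summands of $W_{n,m}$ have mean $\gamma_k\Sigma/2$ and variance $O(\gamma_k)$. Since $\sum\gamma_k/\Gamma_k^2<\infty$, Kolmogorov's strong law gives $W_{n,m}/\Gamma_n\to\Sigma/2$. For $i<m$, $\lambda_{\min}(W_{n,i})$ grows linearly. So the system belongs to $\mathcal C(\gamma)$ for all parameters satisfying Assumption 2.1.

Take two such systems that differ only in $\beta_m^*$. Given $\phi_k$, their output densities are

$$(1-\gamma_k/2)f_0+(\gamma_k/2)f\qquad\text{and}\qquad(1-\gamma_k/2)f_0+(\gamma_k/2)f'.$$

Here $f$ and $f'$ are unit-variance normal densities, $f_0$ is an average of such densities, and all the means are bounded. The squared Hellinger distance is at most the chi-square divergence, which is at most

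$$\frac{\gamma_k^2}2\int\frac{(f-f')^2}{f_0}\,dy\le C\gamma_k^2.$$

By Kakutani's theorem (1948), two product measures are equivalent if their factors are equivalent and the squared Hellinger distances are summable. The two laws of the observed sequence are thus equivalent. An estimator that converges in probability under one has the same limit under the other, so it cannot be consistent for both. □

### 4.3. Proof of Theorem 3.7

The estimates are bounded by Lemma 4.2, and $\omega_k\|\phi_k\|^2\le1$. Hence (5) gives $\tilde\beta_{k-1,i}^\top(I+W_k)\tilde\beta_{k-1,i}\le C\log(k+1)$. By the Cauchy–Schwarz inequality, the sum in (8) is at most

$$C\log(n+1)\sum_{k\le n}\omega_k\phi_k^\top(I+W_k)^{-1}\phi_k.$$

The $k$-th summand equals $1-\det(I+W_{k-1})/\det(I+W_k)$. Their sum is at most $\log\det(I+W_n)=O(\log n)$, which proves (8).

Put $e_k=\max_i|\tilde\beta_{k-1,i}^\top\phi_k|$. Use (8) on $\{\|\phi_k\|\le T\}$ and $e_k\le C\|\phi_k\|$ elsewhere. Letting $T\to\infty$ gives $n^{-1}\sum_{k\le n}e_k^2\to0$.

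The two minimal absolute residuals differ by at most $e_k$, and the one for the true parameters is at most $|w_{k+1}|$. Their squares therefore differ by at most $e_k^2+2e_k|w_{k+1}|$. The average of this tends to zero, because $n^{-1}\sum w_{k+1}^2\to\mu_2$.

For the labels, we use the identity

$$\big||y-x|-|y-x'|\big|=\min\{|x-x'|,\,|2y-x-x'|\}.$$

If $e_k\le\delta$ and $\mathcal I_k\ne\mathcal I_k^*$, then some pair $i\ne j$ satisfies

$$|(\beta_i^*-\beta_j^*)^\top\phi_k|\le2\delta\qquad\text{or}\qquad|2y_{k+1}-(\beta_i^*+\beta_j^*)^\top\phi_k|\le2\delta.$$

The first event has probability at most $\varrho(2\delta/|a_i^*-a_j^*|)$ given $\mathcal G_k$. The second has probability at most $\varrho(\delta)$ given $\mathcal F_k$. By the martingale strong law, the same bounds hold for their upper frequencies. The event $\{e_k>\delta\}$ has frequency zero. Letting $\delta\to0$ along a sequence completes the proof. □

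## 5. A Closed-Loop Example

Consider

$$y_{k+1}=a_{z_k}^*y_k+b_{z_k,1}^*y_{k-1}+b_{z_k,2}^*u_{k-1}+w_{k+1},\qquad u_k=-\kappa y_k+\epsilon_k,$$

where $\epsilon_k$ is a bounded deterministic probing signal. The noise is i.i.d., centered, bounded and atomless. The labels form an independent Markov chain with positive transition probabilities. Neither law is known.

Assume that the $a_i^*$ are distinct and that $|a_i^*|+|b_{i,1}^*-\kappa b_{i,2}^*|<1$ for all $i$. The signals are then bounded, and Theorem 3.1 applies.

A fixed linear change of coordinates turns the regressor into $(y_k,y_{k-1},\epsilon_{k-1})$. For a unit vector $(t_1,t_2,t_3)$, let

$$Q=\sum_{k\le n}(t_1y_k+t_2y_{k-1}+t_3\epsilon_{k-1})^2.$$

Lemma 4.3 gives $nt_1^2\le C(Q+\log n)$, and hence the same bound for $\sum_k(t_2y_{k-1}+t_3\epsilon_{k-1})^2$. Applying the lemma to the pair $(y_{k-1},\epsilon_{k-1})$ bounds $nt_2^2$, and then $t_3^2\sum_k\epsilon_{k-1}^2$, in the same way. Thus $\lambda_{\min}(n)\ge c\sum_{k<n}\epsilon_k^2-C\log n$.

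Whenever the probing energy outgrows $\log n$, we conclude that

$$\|\tilde\beta_{n,i}\|^2=O\Big(\frac{\log n}{\sum_{k<n}\epsilon_k^2}\Big),\quad\text{a.s.}$$

For instance, $\epsilon_k^2=\log k/k$ identifies every sub-model with total probing energy of order $\log^2n$. Yet $\sum_k(u_k+\kappa y_k)^4<\infty$. The Gram matrix of the monomials of any fixed degree at least two therefore has a bounded smallest eigenvalue, so no argument based on its excitation applies.

## 6. Conclusion

One noisy coordinate with distinct coefficients is enough to restore the least-squares theory for a mixture of any number of linear regressions. Frequent sub-models can then be learned under the Lai–Wei condition on the normalized regressors, and rare ones exactly when $\sum\gamma_k^2=\infty$. This gives positive answers, for a broad class of closed-loop systems, to the two questions left by Liu et al. (2024).

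Three limitations remain. Large regressors are discounted in $W_n$, so (7) is established only for bounded regressors. The fresh coordinate is a structural assumption, and the symmetric result of Liu et al. (2025), which does not need it, is not a special case of ours. Finally, the algorithm is polynomial in $d$ only for fixed $m$.

## A. Proof of the Lemmas

### A.1. Proof of Lemma 4.2

Let $\bar S_n=\sum_{k\le n}\gamma_k\zeta_k\,\mathbb E[\chi_{k+1}\mid\mathcal F_k]^\top$. The vectors $\zeta_k$ are bounded, so $\lambda_{\max}(R_n)\le1+Cs_n$.

We have $|\hat y_{k+1}|\le\max_i\|\beta_i^*\|+|w_{k+1}|$ and $4N\le2L$. The entries of $\chi_{k+1}$ thus have bounded conditional fourth moments. Proposition 4.1, applied to each column, gives

$$\|R_n^{-1/2}(S_n-\bar S_n)\|^2=O(\ell_n),\quad\text{a.s.}\tag{18}$$

By (4), $\bar S_n\mathbf c_j(\theta^*)=0$. Hence $J_n(\theta_n)\le J_n(\theta^*)=O(1)$. The penalty therefore confines $\theta_n$ to a compact set of candidates, on which the $\mathbf c_j$ are bounded. A second use of (18) gives

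$$\|R_n^{-1/2}\bar S_n\mathbf c_j(\theta_n)\|^2=O(\ell_n).$$

Homogenize $u_j$ to degree $q-m-j$. Its coefficient vector $\mathbf u_j$ satisfies

$$\mathbf u_j^\top\zeta_k=u_j(\phi_k)\langle\phi_k\rangle^{-(q-m-j)},\qquad\|\mathbf u_j\|=\|u_j\|.$$

Identity (4) expresses $\mathbf c_j(\theta)^\top\mathbb E[\chi_{k+1}\mid\mathcal F_k]$ simultaneously for all $\theta$. Substituting $\theta_n$, we see that the left side of (9) is $|\sum_j\mathbf u_j^\top\bar S_n\mathbf c_j(\theta_n)|$. By the Cauchy–Schwarz inequality, this is at most $C\sqrt{\ell_n}\,(\sum_j\mathbf u_j^\top R_n\mathbf u_j)^{1/2}$, which is (9). The last assertion follows from $\lambda_{\max}(R_n)\le Cs_n$. □

### A.2. Proof of Lemma 4.3

There are finitely many pairs $(q,\nu)$, so fix one. By homogeneity, assume $\|F\|=1$. Denote the summands on the left and right of (10) by $X_k$ and $Y_k$. They lie in $[0,B]$ for a deterministic $B$, and they are uniformly Lipschitz in $F$.

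**Step 1: Conditional expectations.** The constants in this step are deterministic. Put $\bar\phi_k=(\bar\xi_k,\psi_k)$ and $f(v)=F(\bar\xi_k+v,\psi_k)$. The coefficients of $f$ are $\mathcal G_k$-measurable, and

$$(1+|v_k|)^{-1}\le\langle\phi_k\rangle/\langle\bar\phi_k\rangle\le1+|v_k|.$$

Since $|f^{(\nu)}(v)|\le C\|f\|(1+|v|)^q$ and $4q\le2L$,

$$\mathbb E[X_k\mid\mathcal G_k]\le C\varpi_k\langle\bar\phi_k\rangle^{-2q}\|f\|^2.\tag{19}$$

Choose deterministic $T,\delta>0$ with $\mathbb P(|v_k|>T\mid\mathcal G_k)+q\varrho(\delta)\le p_0/2$. Suppose $f\ne0$. Call $v$ *good* if $|v|\le T$ and $|v-\operatorname{Re}z|>\delta$ for every complex root $z$ of $f$. For good $v$,

$$|v-z|\ge\max\{\delta,|z|-T\}\ge\frac{\delta(1+|z|)}{1+T+\delta}.$$

The norm $\|f\|$ is at most the modulus of the leading coefficient times $\prod_z(1+|z|)$. Hence $|f(v)|\ge c\|f\|$ for good $v$.

When $\varpi_k=1$, the conditional probability that $\mathcal A_k$ occurs and $v_k$ is good is at least $p_0/2$. Therefore

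$$\mathbb E[Y_k\mid\mathcal G_k]\ge c\,\varpi_k\langle\bar\phi_k\rangle^{-2q}\|f\|^2,$$

which also holds when $f=0$. With (19), this gives $\mathbb E[X_k\mid\mathcal G_k]\le C_1\mathbb E[Y_k\mid\mathcal G_k]$ for some $C_1\ge1$.

**Step 2: Sample paths.** Let

$$Z_k=\frac1{2B}\Big(\frac{X_k}{4C_1}-Y_k\Big).$$

On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. The conditional Cauchy–Schwarz inequality therefore gives

$$\mathbb E[e^{Z_k}\mid\mathcal G_k]^2\le\exp\Big(\frac{\mathbb E[X_k\mid\mathcal G_k]}{2BC_1}-\frac{\mathbb E[Y_k\mid\mathcal G_k]}{2B}\Big)\le1.$$

As $Z_k$ is $\mathcal G_{k+1}$-measurable, $\mathbb P(\sum_{k\le n}Z_k>t)\le e^{-t}$ for each fixed $F$.

Let $K$ be the dimension of the space of polynomials. Its unit sphere has a $1/n$-net with at most $(3n)^K$ points. Take $t=(K+2)\log(3n)$ and apply the union bound and the Borel–Cantelli lemma. Almost surely, for all large $n$, $\sum_{k\le n}Z_k\le t$ throughout the net.

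Passing from the net to an arbitrary $F$ changes the sum by $O(1)$. Enlarging $C$ covers the finitely many remaining $n$ and proves (10). □

### A.3. Proof of Lemma 4.4

Let $r\ge2$ be the least index with $g_r\ne0$.

If $r\ge2m$, take $V=y^{r-2m}/(r!\,g_r)$. Then $VP^*P$ has degree $r$ in $y$, with leading coefficient $1/(r!\,g_r)$. Thus $g(\partial_y)(VP^*P)=1$, and $H=1$ works.

Now suppose $r<2m$. Both $P(1,0,\cdot)$ and $P^*(1,0,\cdot)$ have simple roots. So $a_i^*$ is a root of their product with multiplicity $r_i\in\{1,2\}$, and $r_i\le r$. With nonzero constants $\kappa_i$ to be chosen, define

$$V_i=\kappa_i\,\xi^{r_i}(y-a_i^*\xi)^{r-r_i}\prod_{j\ne i}(y-a_j^*\xi)^r.$$

Each $V_i$ is homogeneous of degree $mr\le N-2m$. Form the $m\times m$ matrix

$$B_{ij}(\phi)=\big(g(\partial_y)(V_iP^*P)\big)(\phi,\beta_j^{*\top}\phi).$$

Its entries have degree at most $q=mr+2m-r\le N$. Only the term $g_r\partial_y^r$ contributes in degree $q$. The coefficient of $\xi^q$ in $B_{ij}$ is therefore

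$$g_r\,\frac{d^r}{dy^r}(V_iP^*P)(1,0,y)\Big|_{y=a_j^*}.$$

The polynomial being differentiated vanishes to order at least $r+1$ at $a_j^*$ for $j\ne i$, and to order exactly $r$ at $a_i^*$. We may thus choose the $\kappa_i$ so that the coefficient of $\xi^q$ in $B$ is the identity matrix.

It follows that $H=\det B$ has degree $\nu=mq\le L/2$, and its coefficient of $\xi^\nu$ is one. Put

$$V=H\sum_{i',i}(\operatorname{adj}B)_{i'i}\,V_i.$$

The operator $g(\partial_y)$ commutes with multiplication by polynomials in $\phi$. Hence, for every $j$,

$$\big(g(\partial_y)(VP^*P)\big)(\phi,\beta_j^{*\top}\phi)=H\sum_{i'}\big((\operatorname{adj}B)B\big)_{i'j}=H^2.$$

Finally, $\deg_yV\le mr\le N-2m$ and $\deg V\le(2m-1)q+mr\le L-2m$. □

### A.4. Proof of Lemma 4.5

Fix a sample path on which Assumption 2.5, Lemma 4.2, and Lemma 4.3 for the sure event all hold. The polynomials $P_n$ lie in a compact set $\mathcal K$ of candidate polynomials.

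For $P\in\mathcal K$ and $\|g\|=1$, take $V$ and $H$ from Lemma 4.4. Apply Lemma 4.3 with $F=H$, $q=L/2$ and $\nu=\deg H$. By Assumption 2.5, there are $c,C>0$ such that

$$\sum_{k\le t}\langle\phi_k\rangle^{-L}H(\phi_k)^2\ge2ct-C\qquad\text{for all }t.$$

Summation by parts gives $\sum_{k\le n}\gamma_k\langle\phi_k\rangle^{-L}H(\phi_k)^2\ge2c\Gamma_n-C$.

Keep $V$ fixed and vary $(g,P)$ to $(g',P')$. The polynomials $(g'(\partial_y)(VP^*P'))(\phi,\beta_i^{*\top}\phi)$ have degree at most $L$, and their coefficients depend continuously on $(g',P')$. In a neighborhood of $(g,P)$, they all differ from $H(\phi)^2$ by at most $c\langle\phi\rangle^L$. Throughout that neighborhood,

$$\sum_{k\le n}\gamma_k\langle\phi_k\rangle^{-L}\big(g'(\partial_y)(VP^*P')\big)(\phi_k,x_k)\ge c\Gamma_n-C\qquad\text{for all }n.\tag{20}$$

Finitely many such neighborhoods cover $\{\|g\|=1\}\times\mathcal K$. So (20) holds everywhere on this set, with common constants and with $V$ taken from a finite list.

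If $g_n\ne0$, choose the $V$ belonging to $(g_n/\|g_n\|,P_n)$. Apply Lemma 4.2 with $U=VP^*$ and $q=L$. The term $(UP_n)(\phi_k,x_k)$ vanishes, since $P^*(\phi_k,x_k)=0$. Therefore

$$\|g_n\|\,(c\Gamma_n-C)\le C\sqrt{s_n\ell_n}.$$

As $\Gamma_n\ge s_n\to\infty$, this proves the bound on $g_n$. The bound on $h_n-h^*$ follows from $h_n-h^*\equiv h^*g_n\pmod{t^{N+1}}$. □

### A.5. Proof of Lemma 4.6

Recall $\Lambda_i(\phi)=\Pi_i(\phi,\beta_i^{*\top}\phi)$, and put $\lambda=\Lambda_i(1,0)=\prod_{l\ne i}(a_i^*-a_l^*)\ne0$. Then

$$\alpha_0=\lambda P_n(1,0,a_i^*)=\lambda\prod_l(a_i^*-a_{n,l}).$$

By Lemma 4.2, the gaps between the $a_{n,l}$ are bounded below. Every factor with $l\ne j$ has modulus at least half the smallest gap. Hence $|a_{n,j}-a_i^*|\le C|\alpha_0|$.

The chain rule gives

$$\alpha_1=\lambda\big[\nabla_\psi P_n+b_i^*\,\partial_yP_n\big](1,0,a_i^*)+P_n(1,0,a_i^*)\,\nabla_\psi\Lambda_i(1,0).$$

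The last term is $O(|\alpha_0|)$. Replacing $a_i^*$ by $a_{n,j}$ in the argument of the bracket also costs $O(|\alpha_0|)$. By the definition of $b_{n,j}$,

$$\alpha_1=\lambda\,\partial_yP_n(1,0,a_{n,j})\,(b_i^*-b_{n,j})+O(|\alpha_0|).$$

The factor $\partial_yP_n(1,0,a_{n,j})=\prod_{l\ne j}(a_{n,j}-a_{n,l})$ is bounded away from zero. Taking $\rho=-1/(\lambda\,\partial_yP_n(1,0,a_{n,j}))$ proves (12). □
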